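# Pointwise V-Information as a Second Opinion: When a Replica Predicts Failures Better than the Network Itself

Claude

*Autonomous unpublished manuscript*

## Abstract

Wongso, Ghosh and Motani (2025) found that pointwise $\mathcal V$-information (PVI) predicts a network's errors better than the standard confidence scores, and attributed this to its invariance and convergence properties. We give a different explanation. Their estimator asks an independently trained, equally good network to score the first network's prediction. We determine when such a replica beats the network's own margin at every coverage, for every data distribution on which more popular labels are more often right. With two classes, this happens exactly when the training noise satisfies an isoperimetric inequality, as Gaussian noise does. With three or more classes, it happens exactly when the noise is Gumbel. For calibrated Gaussian logits with any number of classes, we prove an exponential gap between PVI and every function of the network's own logits. Finally, for calibrated binary classifiers, the information that PVI gains equals its calibration error.

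## 1. Introduction

A confidence score for failure prediction should rank correct predictions above wrong ones. Wongso et al. (2025) compared three pointwise information measures with six baselines. Pointwise mutual information (PMI) and its sliced version (PSI) brought no consistent gain, whereas PVI improved on the baselines across five metrics. On CIFAR-10 it raised the area under the precision–recall curve for errors from 0.43 to 0.61.

Eight of these nine scores are functions of the classifier's own logits. The ninth, PVI, is computed by a second network with the same architecture and a different seed. This network is no more accurate than the first, and is told only which label the first one chose. We ask when and why it is the better judge. Related work is discussed in Appendix A.

**Motivation.** Two observations suggest that the second network is what matters.

1. **The Ablation:** In Table 11 of Wongso et al. (2025), PVI loses ground when it is computed from the original network. The predictive family is unchanged, so its invariances cannot explain the difference.
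2. **Selection Bias:** A network chooses the label whose logit came out highest. Its own logit for that label is therefore inflated, most of all when the choice was wrong. The replica's noise took no part in the choice.

**Contributions.**

1. **A Complete Classification.** We find all i.i.d. logit noise laws, under mild regularity, for which the replica's margin always beats the network's own (Theorem 1).
2. **Input-Dependent Noise.** For calibrated, symmetric two-way decisions with Gaussian noise of varying size, PVI beats every function of the network's own logit at every coverage (Theorem 2).
3. **An Exponential Separation.** For Gaussian logits and any number of classes, we bound the detection error of all such functions from below, and show that PVI does exponentially better (Theorem 3).
4. **The Cost in Calibration.** With no noise model, we show that PVI is underconfident, and that for two classes its gain equals its miscalibration (Proposition 2).

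## 2. Confidence Measures

**Notation.** A test point $(X,Y)$ has $Y\in\{1,\dots,K\}$. The classifier and its replica output logits $f,f'\in\mathbb R^K$, with softmax probabilities $q,q'$. The prediction is $\hat y=\arg\max_y f_y$, its correctness is $Z=\mathbb 1\{\hat y=Y\}$, and the error rate is $\varepsilon=P(Z=0)$. Probabilities are over the test point and both seeds. The classifier is *calibrated* if $P(Y=y\mid f)=q_y$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

**Definition 1 (Self-scores and the PVI score).** *A self-score is a measurable function of $f$, such as the maximum softmax probability (MSP) $s=q_{\hat y}$. The PVI score is $c=q'_{\hat y}$.*

With balanced classes, $pvi(x\to y)=\log q'_y+\log K$. Normalizing these values by a softmax, as Wongso et al. do, gives $c$.

We also use the margins
$$M_y=f_y-\max_{j\ne y}f_j,\qquad M'_y=f'_y-\max_{j\ne y}f'_j .$$
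For $K=2$, MSP and PVI rank predictions exactly as $M_{\hat y}$ and $M'_{\hat y}$ do, at any temperature. For $K\ge3$, the margins give the zero-temperature limits of these rankings.

**Definition 2 (Dominance).** *A threshold rule accepts the predictions whose score exceeds a threshold, breaking ties at random. Its coverage is the probability of acceptance. One score dominates another if, at every coverage, it accepts no more errors. It dominates on class $y$ if this holds conditionally on $\hat y=y$.*

Both scores judge the same classifier, so dominance is equivalent to having a higher ROC curve. A dominating score is at least as good in AUROC, both AUPRs, FPR95 and E-AURC.

**Definition 3 (Seed noise and alignment).** *In the additive model,*
$$f=u(X)+\xi,\qquad f'=u(X)+\xi',$$
*where $u$ is an arbitrary function and $\xi,\xi'$ are i.i.d. vectors independent of $(X,Y)$. The vote share of label $y$ is $\pi_y(x)=P(\hat y=y\mid X=x)$. The data are aligned for class $y$ if $P(Y=y\mid\pi_y(X))=g(\pi_y(X))$ for a nondecreasing $g$.*

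Alignment asks only that labels chosen by more seeds are more often right. Calibration of the ensemble's votes, which Jiang et al. (2022) observed approximately in deep networks, is the special case $g(p)=p$.

## 3. Theoretical Properties

All proofs are in Appendix B.

### 3.1. Dominance at Every Coverage

Suppose the noise coordinates are i.i.d., with a bounded, continuous, positive density and $\mathbb E e^{\delta|\xi_1|}<\infty$ for some $\delta>0$. Let $G$ be the distribution function of $\xi_2-\xi_1$, and let $\psi=G'\circ G^{-1}$.

**Theorem 1 (When the replica always wins).** *Fix $K$, a class $y$ and the noise law. The replica's margin $M'_{\hat y}$ dominates $M_{\hat y}$ on class $y$, for all data aligned for $y$, if and only if one of the following holds:*

*(a) $K=2$ and*
$$\psi(p_1p_2)\le p_1\psi(p_2)+p_2\psi(p_1)\qquad\text{for all }p_1,p_2\in(0,1);\tag{1}$$

*(b) $K\ge3$ and the noise is Gumbel, with any location and scale.*

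*In these cases, if one function $g$ serves for all classes, dominance also holds for all classes pooled. Gaussian and Gumbel noise satisfy (1). For Gaussian noise with $K=2$, and Gumbel noise with any $K$, dominance is strict at every intermediate coverage unless $g(\pi_y(X))$ is almost surely constant.*

**Remark 1 (On isoperimetry).** Take the product of two copies of $G$. The right side of (1) is the boundary measure of a quadrant of probability $p_1p_2$. The left side is that of a coordinate half-plane of the same probability. The two-network rule accepts on a quadrant of noise values, and the one-network rule accepts on a half-plane. So (1) says that the former reacts more sharply to the noise-free margin. The same condition arises in Bobkov's (1996) study of extremal half-spaces. It fails for an equal mixture of two distant Gaussians, at $p_1=p_2=3/4$.

### 3.2. Input-Dependent Noise

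Seeds affect some inputs more than others. Let a random *context* $C$ determine a noise level $\sigma(C)>0$ and two candidate labels, coded $\pm1$, one of which is $Y$. The networks compute
$$z=\mu+\sigma(C)\xi,\qquad z'=\mu+\sigma(C)\xi',$$
where $\xi,\xi'$ are independent standard normals, independent of $(C,\mu,Y)$. They report the calibrated probabilities $P(Y=\cdot\mid z,C)$ and $P(Y=\cdot\mid z',C)$.

**Theorem 2 (PVI dominates every self-score).** *Suppose that, given $C$, the pairs $(\mu,Y)$ and $(-\mu,-Y)$ have the same law, and $\mathbb E[Y\mid\mu,C]$ is nondecreasing in $\mu$ and not almost surely zero. Then the PVI score dominates every measurable function of $(z,C)$.*

**Remark 2 (On wide networks).** Train an infinitely wide network by gradient flow on squared loss. Its output is a linear function of the training targets plus centered Gaussian seed noise (Lee et al., 2019). Suppose the targets are values of a centered Gaussian process $f^*$, and $Y=\operatorname{sign}f^*(X)$. If the seed noise is nonzero and the linear part is positively correlated with $f^*(x)$ at each $x$, then Theorem 2 applies with $C=X$, averaging over $f^*$ as well.

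### 3.3. Gaussian Noise with Many Classes

By Theorem 1, Gaussian noise with $K\ge3$ admits no distribution-free guarantee for margins. Two structured settings do give guarantees. The first concerns raw logits.

**Proposition 1 (Independent class evidence).** *Let the classes be balanced and the seed noise standard Gaussian. Given $Y$, let the coordinates of $u(X)$ be independent, with positive density $p_1$ for the true class and $p_0$ for the others. Suppose $p_1/p_0$ is nondecreasing and $p_0$ is log-concave. Then $f'_{\hat y}$ dominates the maximum logit $f_{\hat y}$, for every $K$.*

The second setting compares the softmax PVI score with all self-scores. Let the classes be balanced and the classifier calibrated. Given $Y=i$, let
$$u(X)\sim\mathcal N(m_i,\Gamma),\qquad \xi,\xi'\sim\mathcal N(0,\Sigma-\Gamma),\qquad 0\preceq\Gamma\preceq\rho\Sigma,$$
with $\Sigma$ positive definite and $\rho\in(0,1)$. Thus at least a fraction $1-\rho$ of the within-class variance comes from the seed. Every $\Sigma$ is possible, since $m_i=\Sigma e_i-\operatorname{diag}(\Sigma)/2$ gives a calibrated classifier.

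The separation of classes $i\ne j$ is $v_{ij}=(e_i-e_j)^T\Sigma(e_i-e_j)$. Let $v$ and $V$ be the smallest and largest separations. The *detection error* of an alarm is
$$P(\text{alarm},\,Z=1)+P(\text{no alarm},\,Z=0).$$
Never raising an alarm has detection error $\varepsilon$.

**Theorem 3 (Exponential separation).** *Suppose $V\ge1$ and $P(q_i<\tfrac12\mid Y=i)\le\tfrac12$ for each $i$.*

*(a) Every alarm computed from $f$ has detection error at least*
$$\frac{\varepsilon}{8\sqrt V}.$$

*(b) The alarm $c<1/(1+e^{b})$, with $b=(1-\rho)v/8$, has detection error at most*
$$5\varepsilon\exp\Big(-\frac{(1-\rho)^2v^2}{128\,V}\Big).$$

*(c) Let $v\to\infty$ with $K,\rho$ fixed and $V/v$ bounded. Then $\mathrm{AUPR}_{\rm error}$ tends to $1$ for PVI, and to $1-\log2\approx0.307$ for the best self-score.*

**Remark 3 (On the number of classes).** Parts (a) and (b) do not involve $K$ and do not need a vanishing error rate. For example, take $\Sigma$ proportional to the identity, and let $K\to\infty$ with $\varepsilon=1/4$. Then $v=V\to\infty$, and the ratio of the two detection errors is exponentially large in $v$.

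### 3.4. Confidence Calibration

The last result needs no noise model.

**Proposition 2 (Gain equals miscalibration).** *Let the classifier be calibrated, and let $(f',Y)$ have the same law as $(f,Y)$. Put $\bar c=P(Z=1\mid c)$. For every $K$,*
$$\mathbb E|\bar c-c|\ \ge\ \mathbb E[Z-c]\ =\ \mathbb E\big[\max_yq'_y-q'_{\hat y}\big].$$
*For $K=2$,*
$$I(Z;c)-I(Z;f)=\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\bar c)\,\|\,\mathrm{Ber}(c)\big).$$

### 3.5. Theoretical Takeaways

Table numbers refer to Wongso et al. (2025).

**T1 Failure Prediction:** Dominance improves all five metrics together, which is the pattern of Table 1. PMI and PSI computed from the output layer are self-scores, so Theorems 2 and 3 limit them too.

**T2 Margin Sensitivity:** PVI has the lowest correlation with the network's margin in Table 4, yet predicts failures best. These facts are compatible, because that margin contains the noise that selected $\hat y$. In Theorem 1, the replica's rule is the more sensitive one to the noise-free margin.

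**T3 Calibration:** Metrics computed from $(q',Y)$ alone cannot distinguish the replica from the classifier. The score $c$ itself is underconfident on average whenever the two networks strictly disagree with positive probability. Consistently with this, Table 8 reports a larger expected calibration error for PVI than for MSP on all seven benchmarks.

## 4. Reflections

Choosing a label uses up part of the information in a network's logits. Under the conditions above, a fresh network of equal quality is therefore a better judge of that choice. This suggests that PVI should be benchmarked against other two-network methods. It also suggests recalibrating $c$ directly against $Z$, since a strictly increasing recalibration leaves the ranking unchanged.

**Limitations.** Theorems 1–3 and Proposition 1 assume a model of seed noise, which we have not derived for finite networks trained by SGD. The curves are pooled over seeds. For Gaussian noise and $K\ge3$, we do not claim that softmax PVI dominates MSP at every coverage. The constant in Theorem 3(b) is too weak to predict benchmark numbers, and we report no new experiments.

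## A. Related Work

**Several Networks.** PVI is due to Ethayarajh et al. (2022). The closest theorem we know is by Ding et al. (2023). They show, under assumptions on ambiguous samples, that an ensemble has lower selective risk than a member over a range of coverages. There both the classifier and the score change. Here the classifier is fixed, its confidence is discarded, and dominance covers the whole curve. Jiang et al. (2022) relate disagreement between seeds to the average error, and Eaton et al. (2026) bound the disagreement. Corbière et al. (2020) train an auxiliary network to predict confidence.

**Confidence after Selection.** Fleming and Daw (2017) model human confidence by a second Gaussian sample, correlated with the one that drove the choice, and show that this permits error detection. The idea that selection leaves less information behind is central to Fithian et al. (2014).

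**Techniques.** Comparing experiments by single crossing is due to Lehmann (1988). Condition (1) comes from Bobkov (1996). Yellott (1977) characterized Gumbel noise through Luce's choice axiom. Our proof of Theorem 1(b) reaches the same max-stability equation from a different hypothesis.

## B. Theoretical Analysis & Proofs

We use the Gaussian hazard rate $h=\varphi/\bar\Phi$. It satisfies $h'(x)=h(x)(h(x)-x)$. It is convex, and $0<h'<1$ (Sampford, 1953).

### B.1. Dominance at Every Coverage

**Proof of Theorem 1.**

*Step 1: one index.* In both cases (a) and (b), there is a function $\mu=\mu_y(x)$ such that
$$P(M_y>t\mid X=x)=G(\mu-t).$$
For $K=2$, take $\mu=u_y-u_j$, where $j$ is the other class. For Gumbel noise of scale $\beta$, take $\mu=u_y-\beta\log\sum_{j\ne y}e^{u_j/\beta}$, since a maximum of independent shifted Gumbel variables is a shifted Gumbel variable. In particular $\pi_y=G(\mu)$, and $\eta(\mu):=P(Y=y\mid\mu)=g(G(\mu))$ is nondecreasing.

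*Step 2: sufficiency of (1).* Use thresholds $t>0$ for $M_{\hat y}$ and $t'\in\mathbb R$ for $M'_{\hat y}$. Given $x$, the probabilities of predicting $y$ and accepting are, respectively,
$$A(\mu)=G(\mu-t),\qquad B(\mu)=G(\mu)\,G(\mu-t').$$
Put $T=G^{-1}\circ B$, $p_1=G(\mu)$ and $p_2=G(\mu-t')$. Then
$$T'(\mu)=\frac{p_2\psi(p_1)+p_1\psi(p_2)}{\psi(p_1p_2)}.\tag{2}$$
Under (1), the function $T(\mu)-(\mu-t)$ is nondecreasing. It has the sign of $B-A$.

At equal coverage, $\mathbb E[B-A]=0$. So there is a $\mu_0$ with $B\le A$ to its left and $B\ge A$ to its right. Hence
$$\mathbb E[\eta\,(B-A)]=\mathbb E[(\eta-\eta(\mu_0))(B-A)]\ge0.$$
The replica thus accepts at least as many correct predictions. If (1) is strict, then $\mu_0$ is the only zero of $B-A$, and the inequality is strict unless $\eta$ is almost surely constant. If $g$ is common to all classes, the same argument applies with expectations summed over $y$.

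*Step 3: Gumbel and Gaussian noise.* Condition (1) is invariant under scaling. For Gumbel noise, $G$ is logistic and $\psi(p)=p(1-p)$. The right side of (1) exceeds the left by $p_1p_2(1-p_1)(1-p_2)>0$.

For $G=\Phi$, let $J(r)=e^{r}\psi(e^{-r})$, so that (1) is subadditivity of $J$. Writing $e^{-r}=\bar\Phi(x)$ gives $J(r)=h(x)$ and $J'(r)=h(x)-x$, which is strictly decreasing. Since $J(0+)=0$, the function $J$ is strictly subadditive.

*Step 4: a two-point test.* Now assume dominance for all aligned data. Describe an input by its gaps $w=(u_j-u_y)_{j\ne y}$, and write $\pi(w)$ for its vote share. Then
$$P(M_y>t\mid w)=\pi(w+t\mathbf 1),$$
which is continuous and decreases strictly from 1 to 0 in $t$. Define the continuous function $\tau(w,t')>0$ by
$$\pi(w+\tau(w,t')\mathbf 1)=\pi(w)\,\pi(w+t'\mathbf 1).$$
We claim that
$$\pi(w)>\pi(\tilde w)\quad\Longrightarrow\quad\tau(w,t')\le\tau(\tilde w,t').\tag{3}$$

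Take two equally likely inputs, with $Y=y$ at $w$ and $Y\ne y$ at $\tilde w$. These data are aligned. With $t=\tau(\tilde w,t')$, both rules accept the same mass of errors. If (3) failed, the replica would accept a smaller mass of correct predictions. Lowering its threshold until the coverages agree would make it accept strictly more errors, contradicting dominance.

For $K=2$ we have $\tau=\mu-T(\mu)$. So (3) gives $T'\ge1$ for all $\mu$ and $t'$, which by (2) is (1).

*Step 5: rigidity for $K\ge3$.* By (3) and continuity, $\tau(w,\cdot)=\tau(\tilde w,\cdot)$ whenever $\pi(w)=\pi(\tilde w)$. Let $t_w(p)$ solve $\pi(w+t\mathbf 1)=p$.

Take any $w,\tilde w$ and $p\in(0,1)$, and shift both vectors along $\mathbf 1$ to vote share $p$. Set $s_1=0$ and $s_{n+1}=\tau(\cdot,s_n)$. This sequence is the same for both shifted vectors. By induction, a further shift by $s_n$ brings each to vote share $p^n$. Therefore $\Delta=t_w-t_{\tilde w}$ satisfies
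$$\Delta(p^n)=\Delta(p)\qquad\text{for all }p\in(0,1),\ n\ge1.$$
It follows that $\Delta(p^r)=\Delta(p)$ for every positive rational $r$. By continuity, $\Delta$ is constant. So the laws of $M_y$ at different $w$ are translates of one another.

Now $M_y=\xi_y-\max_{j\ne y}(w_j+\xi_j)$, with independent terms. The exponential moment makes the characteristic function of $\xi_y$ analytic, so its zeros are isolated and it can be cancelled. Let $F$ be the distribution function of $\xi_1$. We conclude that the distribution functions $\prod_jF(\cdot-w_j)$ are all translates of one another.

A probability law that is a weak limit of translates of a fixed law is itself such a translate. Send all but one of the gaps to $-\infty$, and then all but two. This shows that $F(\cdot)F(\cdot-a)$ is a translate of $F$ for every $a$. By induction, so is $F^n$ for every $n$.

Finally, let $Q(r)=F^{-1}(\exp(-e^{r}))$. Then $Q(r+\log n)-Q(r)$ does not depend on $r$. The numbers $\log n$ generate a dense subgroup of $\mathbb R$ and $Q$ is continuous, so $Q$ is affine. Hence $F$ is Gumbel. $\square$

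### B.2. Input-Dependent Noise

Fix a context and rescale so that $\sigma=1$. Put $e(\mu)=\mathbb E[Y\mid\mu]$ and $a(t)=\mathbb E[Y\mid z=t]$. Both functions are odd, and $a'(t)=\operatorname{Cov}(e(\mu),\mu\mid z=t)>0$. The prediction is therefore $\operatorname{sign}z$.

**Lemma 1 (The effect of a disagreement).** *For $t\ge0$,*
$$0\le\mathbb E[Y\mid z'>t,\ z<0]\le a(t).$$

*Proof.* Let $D=\{z'>t,\ z<0\}$ and $m=|\mu|$. The probabilities of $D$ at $\mu=\pm m$ are
$$p_+=\bar\Phi(t-m)\bar\Phi(m),\qquad p_-=\bar\Phi(t+m)\bar\Phi(-m).$$
Define $\beta=\frac12\log(p_+/p_-)$. Since $0<h'<1$,
$$\beta=\frac12\int_0^t\big[h(r+m)-h(r-m)\big]\,dr\in[0,mt].$$
By symmetry,
$$\mathbb E[Y\mid D,m]=e(m)\tanh\beta,\qquad \mathbb E[Y\mid z'=t,m]=e(m)\tanh(mt).$$
The first is nonnegative, which gives the lower bound. It is at most the second, which is nondecreasing in $m$. So it suffices to show that $m$ is stochastically smaller given $D$ than given $z'=t$.

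The two likelihoods are proportional to $p_++p_-$ and $e^{-m^2/2}\cosh(mt)$. Their ratio is nonincreasing in $m$ provided
$$\frac{d}{dm}\log(p_++p_-)\le-m+t\tanh(mt).\tag{4}$$
With $\omega_\pm=p_\pm/(p_++p_-)$, the left side equals
$$h(-m)-h(m)+\omega_+\big[h(t-m)-h(-m)\big]-\omega_-\big[h(t+m)-h(m)\big].$$
By convexity, the first bracket is at most the second, which lies in $[0,t]$. The last two terms therefore total at most $t\tanh\beta\le t\tanh(mt)$.

It remains to show that $h(m)-h(-m)\ge m$. The derivative of a bivariate normal distribution function in its correlation is its density (Plackett, 1954). Hence
$$\Phi(m)\bar\Phi(m)=\int_0^1\frac{e^{-m^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr .$$
So $e^{m^2/2}\Phi(m)\bar\Phi(m)$ is nonincreasing for $m\ge0$. Its logarithmic derivative is $m+h(-m)-h(m)$, which proves (4). $\square$

**Proof of Theorem 2.** Let $R=Y\operatorname{sign}z=2Z-1$ and $R'=Y\operatorname{sign}z'$. The PVI score satisfies $2c-1=\operatorname{sign}(z)\,a(z')$. It has no atoms, so the events $A_\theta=\{2c-1>\theta\}$ realize every coverage. We show that, in every context,
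$$\mathbb E[(R-\theta_+)\mathbb 1_{A_\theta}]\ \ge\ \mathbb E\,(|a(z)|-\theta_+)_+ .\tag{5}$$

Let $\theta\ge0$. Then $A_\theta$ is the event $\{|a(z')|>\theta\}$ with the disagreements removed, and $R=R'$ on it. Before the removal, the integral of $R'-\theta$ equals the right side of (5). If the event is nonempty, then $\theta=a(t)$ for some $t\ge0$. By Lemma 1 and symmetry, $R'$ has mean at most $\theta$ on the removed set. This gives (5).

Let $\theta<0$. The complement of $A_\theta$ consists of the disagreements with $|a(z')|\ge|\theta|$. There $R=-R'$, which has nonpositive mean by Lemma 1. So $\mathbb E[R\mathbb 1_{A_\theta}]\ge\mathbb ER=\mathbb E|a(z)|$, which is (5).

Now average (5) over contexts. Since $\mathbb E[R\mid z,C]=|a(z)|$, any acceptance rule $A$ based on $(z,C)$, possibly randomized, has $\mathbb E[(R-\theta_+)\mathbb 1_A]$ at most the averaged right side. If $P(A)=P(A_\theta)$, this gives $\mathbb E[R\mathbb 1_A]\le\mathbb E[R\mathbb 1_{A_\theta}]$. $\square$

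### B.3. Gaussian Noise with Many Classes

**Proof of Proposition 1.** By symmetry, it suffices to treat one predicted class $y$. Write $(u,z,z')=(u_y,f_y,f'_y)$, and let $F_k$ be the distribution function of $p_k*\varphi$. Gaussian convolution preserves log-concavity and the likelihood-ratio order. So $w=F_0^{K-1}$ is log-concave and $r=F_1/F_0$ is nondecreasing.

Up to constants, correct predictions of $y$ have the measure
$$d\nu=p_1(u)\,\varphi(z-u)\,w(z)\,\varphi(z'-u)\,du\,dz\,dz',$$
and wrong ones have the measure $\lambda(u)r(z)\,d\nu$, where $\lambda=p_0/p_1$ is nonincreasing.

Choose $A=\{z>t\}$ and $B=\{z'>t'\}$ with $\nu(A)=\nu(B)$. Pointwise, $(r(z)-r(t))(\mathbb 1_A-\mathbb 1_B)\ge0$. Hence
$$\int\lambda r\,(\mathbb 1_A-\mathbb 1_B)\,d\nu\ \ge\ r(t)\int\lambda(u)\big[\alpha(u)-\Phi(u-t')\big]\,d\nu,\tag{6}$$
where $\alpha(u)=\nu(z>t\mid u)$.

A density proportional to $\varphi(z-u)w(z)$, with $w$ log-concave, is the law of $S(N)$ for a standard normal $N$ and an increasing 1-Lipschitz map $S$ (Caffarelli, 2000). Since $N-S(N)$ is nondecreasing in $N$,
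$$\alpha'(u)=\operatorname{Cov}\big(S(N),\mathbb 1\{S(N)>t\}\big)\le\operatorname{Cov}\big(N,\mathbb 1\{S(N)>t\}\big)=\varphi(\Phi^{-1}(\alpha(u))).$$
So $\Phi^{-1}(\alpha(u))-u$ is nonincreasing. The bracket in (6) therefore changes sign only from positive to negative, and it has integral zero. As $\lambda$ is nonincreasing, the right side of (6) is nonnegative. Thus $B$ accepts no more errors than $A$. $\square$

**Proof of Theorem 3.** Write $P_i$ and $\mathbb E_i$ for conditioning on $Y=i$. Calibration and balance give $\mathbb E_ie^{f_j-f_i}=1$. So under $P_i$,
$$f_j-f_i\sim\mathcal N(-v_{ij}/2,\ v_{ij}).$$
Let $L(z)=\log\sum_{j\ne i}e^{z_j-z_i}$. This function is convex, and $q_i=1/(1+e^{L(f)})$. Put $p_i=P_i(L(f)>0)=\bar\Phi(a_i)$, where $a_i\ge0$ by hypothesis.

The average $p$ of the $p_i$ satisfies
$$\varepsilon\le p\le2\varepsilon.$$
Indeed, an error implies $q_Y<1/2$ almost surely, and calibration gives $P(Z=1,s<\tfrac12)\le P(Z=0,s<\tfrac12)\le\varepsilon$.

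Write $f=m_i+\Sigma^{1/2}N$ with $N$ standard Gaussian. The gradient of $L(f)$ in $N$ is a convex combination of the vectors $\Sigma^{1/2}(e_j-e_i)$, so $L(f)$ is $\sqrt V$-Lipschitz in $N$.

The Gaussian isoperimetric inequality (Borell, 1975) states that the $r$-neighbourhood of a set of measure $\Phi(a)$ has measure at least $\Phi(a+r)$. For $t\ge0$ it yields
$$P_i(L(f)>t)\le\bar\Phi(a_i+t/\sqrt V)\le p_i\,e^{-t^2/2V},\tag{7}$$
$$P_i(L(f)>-t)\ge\bar\Phi(a_i-t/\sqrt V).\tag{8}$$

*(a)* By calibration, the least detection error of an alarm based on $f$ is $\mathbb E\min(s,1-s)$. On the interval $[a_i-V^{-1/2},a_i]$,
$$\varphi\ge e^{-1/2}\varphi(a_i)\ge e^{-1/2}\sqrt{2/\pi}\;p_i\ge0.48\,p_i .$$
So (8) gives $P_i(-1<L(f)\le0)\ge0.48\,p_i/\sqrt V$. On this event $s=q_i$ and $\min(s,1-s)\ge1/(1+e)$. Average over $i$, and note that $0.48/(1+e)>1/8$.

*(b)* Put $\delta=e^{-b^2/2V}$. We must bound the detection error by $5\varepsilon\delta$. A false alarm implies $L(f')>b$, so by (7) false alarms have probability at most $p\delta$. If $b^2<V$, the detection error is at most $p+\varepsilon\le3\varepsilon\le5\varepsilon\delta$. We may therefore assume $b^2\ge V$.

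Under $P_i$, Gaussian regression gives
$$f'=(1-\rho)m_i+\rho\tilde f+W,\qquad \tilde f=m_i+\rho^{-1}\Gamma\Sigma^{-1}(f-m_i).$$
Here $W$ is centered Gaussian, independent of $f$, with covariance at most $\Sigma$. The covariance of $\tilde f$ is $\rho^{-2}\Gamma\Sigma^{-1}\Gamma\preceq\Sigma$. So $f$ has the law of $\tilde f$ plus independent centered noise. Markov's inequality, Jensen's inequality and (7) give
$$P_i(L(\tilde f)\ge2b)\le\frac{\mathbb E_i(L(\tilde f)-b)_+}{b}\le\frac{\mathbb E_i(L(f)-b)_+}{b}\le\frac{V}{b^2}\,p_i\delta\le p_i\delta .$$

Suppose $\hat y=j\ne i$ and there is no alarm. Then $q'_j/q'_i\ge c/(1-c)\ge e^{-b}$, so
$$-b\le f'_j-f'_i\le-4b+\rho L(\tilde f)+W_j-W_i .$$
Hence $L(\tilde f)\ge2b$ or $W_{\hat y}-W_i\ge b$. Given $f$, the latter has probability at most $\delta$. Missed errors therefore have probability at most $(p+\varepsilon)\delta$. The total is at most $(2p+\varepsilon)\delta\le5\varepsilon\delta$.

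*(c)* By (b), one PVI threshold has both missed errors and false alarms of order $o(\varepsilon)$. So PVI's precision tends to 1 at each fixed recall below 1, and its AUPR tends to 1.

Among self-scores, MSP is optimal at every recall, by the Neyman–Pearson lemma. For fixed $t$,
$$P_i(f_i-f_j\le t)=\bar\Phi\big(\sqrt{v_{ij}}/2-t/\sqrt{v_{ij}}\big)\sim e^{t/2}\,\bar\Phi(\sqrt{v_{ij}}/2).$$
In particular $\varepsilon\ge\bar\Phi(\sqrt v/2)/K$.

For two rivals $j\ne k$, put $w=v_{ij}+v_{ik}\ge2v$. The sum $(f_i-f_j)+(f_i-f_k)$ has mean $w/2$ and variance $2w-v_{jk}$. Its squared mean divided by its variance is at least
$$\frac{w^2}{4(2w-v)}\ge\frac v3>\frac v4 .$$
So the event that two rivals both exceed $f_Y-\log v$ has probability $o(\varepsilon)$. It follows that $P(M_Y\le t)/\varepsilon\to e^{t/2}$ for every real $t$.

Outside that event, the log-odds of $s$ equal $|M_Y|+o(1)$ when $|M_Y|\le\frac12\log v$, and exceed $\frac12\log v-\log K$ otherwise. Consider the alarm raised when these log-odds are at most $t>0$. Its limiting recall is $r=1-e^{-t/2}$, and its false alarms divided by $\varepsilon$ tend to $e^{t/2}-1=r/(1-r)$. Its limiting precision is thus $(1-r)/(2-r)$. By bounded convergence, the AUPR tends to
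$$\int_0^1\frac{1-r}{2-r}\,dr=1-\log2.\qquad\square$$

### B.4. Confidence Calibration

**Proof of Proposition 2.** Calibration and equality in law give $\mathbb EZ=\mathbb E\max_yq_y=\mathbb E\max_yq'_y$. Together with $\mathbb E\bar c=\mathbb EZ$, this proves the first claim.

For $K=2$, we have $q'_Y=c$ when $Z=1$ and $q'_Y=1-c$ when $Z=0$. Hence
$$\mathbb E[-\log q'_Y]=H(Z\mid c)+\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\bar c)\,\|\,\mathrm{Ber}(c)\big).$$
The left side equals $\mathbb E[-\log q_Y]=H(Y\mid f)=H(Z\mid f)$. Since $I(Z;c)-I(Z;f)=H(Z\mid f)-H(Z\mid c)$, the identity follows. $\square$
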